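# Robust single-source network optimization under a cardinality budget is polynomial on planar and apex-minor-free graphs

Claude

*Autonomous unpublished manuscript*

*Keywords:* Robust optimization; Network flows; Budgeted uncertainty; Planar graphs; Extended formulations

**Abstract.** A network fed from one source is to be dimensioned, with continuous capacities and linear costs, so that every demand vector of an uncertainty set can be routed. When the demands vary in intervals and share a cardinality budget, this problem is strongly NP-hard. Minoux showed that it is polynomial on planar networks whose sinks lie on one face and have equal deviations. We ask whether planarity of the network is enough by itself, and prove that it is. For arbitrary sinks, deviations and budget, the robust feasible capacities form the projection of an explicit linear system of polynomial size. The result extends to all networks excluding a fixed apex graph as a minor, and to any fixed number of knapsack constraints with polynomially bounded nonnegative integer coefficients. With binary-encoded coefficients, an unbounded number of constraints, or an unbounded number of commodities, the expansion problem is NP-hard already on planar graphs of treewidth two.

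## 1. Introduction

Distribution networks are usually built before their demands are known, whereas the flows can be chosen afterwards. For a single demand vector, the cheapest expansion of the arc capacities is found by a minimum cost flow computation. In the robust version, the same capacities must accommodate every vector of an uncertainty set.

We consider the budget model of Bertsimas and Sim [2]. Each sink has a nominal demand and a maximum deviation, and the relative deviations add up to at most a given number $\bar\theta$. Capacities are continuous and costs are linear throughout.

Chekuri et al. [5] proved that robust network design is hard even with a single source. Minoux [12] established strong NP-hardness for the budget model, both for feasibility testing (denoted R-FSSCNP-KCU) and for capacity expansion (denoted R-SSCEP-KCU). Exact methods for related single-commodity models rely on branch-and-cut [4].

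Few polynomial cases are known. Ordóñez and Zhao [14] obtain some by restricting the uncertainty set, and Atamtürk and Zhang [1] treat arborescences and totally ordered networks. The closest result is Proposition 4 of [12]. It requires equal deviations, an integer budget, and a graph that stays planar when a super-sink is joined to all sinks. The last condition puts all sinks on one face, so it excludes a street grid with a customer at every corner. This raises a question which, to our knowledge, has not been studied: *is planarity of the network alone sufficient?*

Planar algorithms for budgeted cut problems, such as those of Phillips [16] and Zenklusen [17], search for a closed walk in the dual graph and spend the budget along that walk. Additive node weights can be transferred to the walk, as in Park and Phillips [15]. In our problem the budget is spent inside the enclosed region, and the sum of the $\bar\theta$ largest deviations of a region is not additive.

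We therefore assemble the region itself from small pieces, which are allowed to overlap. Biedl et al. [3] use self-overlapping regions to find a shortest curve enclosing $k$ prescribed objects, in time exponential in $k$. Here we show that overlaps cannot produce a false violation of robust feasibility, and that polynomially many interfaces between pieces suffice. We also borrow tree–cotree decompositions [8] and the conversion of a separation algorithm into a linear formulation [11].

Section 2 gives a linear description of the robust feasible capacities. Section 3 shows that it has polynomial size on planar networks (Corollary 1) and on networks excluding a fixed apex minor (Corollary 2). An *apex graph* is a graph that can be made planar by deleting one vertex. Section 4 shows that the restrictions on the demand model are needed.

All networks are directed, while connectivity, planarity and minors refer to the underlying simple graph. An undirected edge is modelled by two opposite arcs constrained to have equal capacities.

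## 2. Feasibility testing through a linear system

We allow several budgets from the start.

**Given:**

- a connected directed graph $G=[X,U]$ with $n\ge2$ nodes, a source $s$, and $T=X\setminus\{s\}$;
- rational nominal demands $\bar d_j\ge0$ and deviations $\delta_j\ge0$ for $j\in T$;
- a matrix $A$ with columns $A_j\in\{0,\dots,\alpha\}^r$ for $j\in T$, and a rational vector $b\ge0$, which define
$$\Theta=\{\theta\in[0,1]^T: A\theta\le b\},\qquad \mathcal D=\{(\bar d_j+\theta_j\delta_j)_{j\in T}:\theta\in\Theta\};$$
- capacities $y\in\mathbb R_+^U$.

**Question:** does every $d\in\mathcal D$ admit a flow $0\le\varphi\le y$ with net inflow $d_j$ at each $j\in T$?

Let $F(G,\mathcal D)$ be the set of vectors $y$ for which the answer is yes. Problem R-FSSCNP-KCU is the *cardinality case*, where $A$ is one row of ones and $b=\bar\theta\le n-1$. Connectivity is no restriction, since a node outside the component of $s$ is either irrelevant or makes the instance infeasible.

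For $J\subseteq T$ and $k\in\mathbb R_+^r$, put
$$\rho_k(J)=\max\Big\{\sum_{j\in J}(\bar d_j+\theta_j\delta_j):\ \theta\in[0,1]^T,\ A\theta\le k\Big\}.$$
As $A\ge0$, the maximum is attained by a vector that vanishes outside $J$.

We need a finite set $\mathcal K\subseteq[0,b]$ containing $\sum_{j\in J}\theta_jA_j$ for every extreme point $\theta$ of $\Theta$ and every $J\subseteq T$. An extreme point has $p\le r$ fractional coordinates, and they are the unique solution of $p$ tight rows. The sum is therefore determined by:

- the choice of these rows;
- the $p$ fractional columns, as vectors in $\{0,\dots,\alpha\}^r$, and which of them belong to $J$;
- the vectors $\sum_{j:\theta_j=1}A_j$ and $\sum_{j\in J:\theta_j=1}A_j$, which lie in $\{0,\dots,n\alpha\}^r$.

For fixed $r$, enumerating these data yields a set $\mathcal K$ of size polynomial in $n$ and $\alpha$. In the cardinality case we take the at most $2\bar\theta+2$ numbers $k\in[0,\bar\theta]$ such that $k$ or $\bar\theta-k$ is an integer.

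Call a nonempty set $S\subseteq T$ a *shore* if $G[S]$ and $G-S$ are both connected. Let $\omega^-(S)$ be the set of arcs entering $S$. The following reduction is standard.

**Proposition 1.** *A vector $y\ge0$ belongs to $F(G,\mathcal D)$ if and only if $y(\omega^-(S))\ge\rho_b(S)$ for every shore $S$.*

**Proof.** By Gale's theorem [9], a demand vector $d$ cannot be routed if and only if $y(\omega^-(S))<d(S)$ for some $S\subseteq T$. Given such a set, let $C$ be the component of $G-S$ containing $s$. Replacing $S$ by $X\setminus C$ adds no entering arc and does not decrease the demand. Both sides of the inequality are additive over the components of $G-C$, so one of these components is violated. All the others are adjacent to $C$, hence it is a shore. $\square$

To cut shores into pieces, we use a graph decomposition in the spirit of Diestel and Kühn [6]. A *layout* of $G$ is a connected loopless multigraph $L$, whose vertices and edges are called *sites* and *links*. Each site or link $a$ *carries* a set $\beta(a)\subseteq X$, and a link carries only nodes carried by both its ends. We require that:

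- **(L1)** the sites and links carrying a node $j$ form a nonempty connected subgraph $L_j$;
- **(L2)** for each arc of $G$, some site carries both its ends.

Each node is *hosted* at one fixed site carrying it, and each arc at one fixed site carrying both its ends. The links are oriented arbitrarily.

A *tile* is a pair $t=(x,\sigma)$, where $x$ is a site and $\sigma\subseteq\beta(x)\setminus\{s\}$. We associate three objects with it:

- $N(t)$ is the set of nodes of $\sigma$ hosted at $x$.
- $y(t)$ is the total capacity of the arcs $(i,j)$ hosted at $x$ with $i\notin\sigma$ and $j\in\sigma$.
- $\partial t$ is a vector indexed by the pairs $(e,j)$, where $e$ is a link and $j\in\beta(e)$. Its entry is $+1$ if $j\in\sigma$ and $x$ is the head of $e$, it is $-1$ if $j\in\sigma$ and $x$ is the tail of $e$, and it is $0$ otherwise.

A set $S\subseteq T$ defines one tile $t_x^S=(x,S\cap\beta(x))$ at every site. For a set $Y$ of sites, write $\partial_SY=\sum_{x\in Y}\partial t^S_x$. The nonzero entries of this vector are the pairs $(e,j)$ such that $j\in S$ and $e$ has exactly one end in $Y$.

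An arbitrary family of tiles may cover a node several times and collect its deviation repeatedly. The next result shows that this does no harm.

**Proposition 2.** *Let $t_1,\dots,t_m$ be tiles, not necessarily distinct, with $\sum_l\partial t_l=0$. Let $k_1,\dots,k_m\ge0$ satisfy $\sum_l k_l\le b$. Then every $y\in F(G,\mathcal D)$ satisfies*
$$\sum_l y(t_l)\ \ge\ \sum_l\rho_{k_l}(N(t_l)).$$

**Proof.** For a site $x$ of $L_j$, count the tiles of the family at $x$ whose set $\sigma$ contains $j$. Since $\sum_l\partial t_l=0$, this count is the same at both ends of each link of $L_j$. By (L1), it is a number $z_j$ independent of $x$, and $z_s=0$. Thus $j$ belongs to exactly $z_j$ of the sets $N(t_l)$, and an arc $(i,j)$ is counted at least $(z_j-z_i)^+$ times in $\sum_l y(t_l)$.

Let $\theta^l$ attain $\rho_{k_l}(N(t_l))$ and vanish outside $N(t_l)$. Put $\theta_j=\max_l\theta_j^l$. Then $A\theta\le\sum_lA\theta^l\le b$, so $\theta$ defines a single scenario $d\in\mathcal D$. If $\varphi\le y$ routes $d$, then
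$$\sum_l\rho_{k_l}(N(t_l))\le\sum_{j\in T}z_jd_j=\sum_{(i,j)\in U}\varphi_{ij}(z_j-z_i)\le\sum_{(i,j)\in U}y_{ij}(z_j-z_i)^+\le\sum_l y(t_l).\qquad\square$$

A finite set $\mathcal P$ of vectors, with $0\in\mathcal P$, is a *catalogue* if it satisfies the following condition:

**(C)** For every shore $S$ there is a spanning tree $R$ of $L$ such that $\partial_SY\in\mathcal P$ for each link $e$ of $R$ and both components $Y$ of $R-e$.

Let $w$ bound the degrees of $L$. We introduce a free variable $\pi(P,k)$ for each $P\in\mathcal P$ and $k\in\mathcal K$, and impose
$$\pi(P,k)\le y(t)-\rho_{k_0}(N(t))+\sum_{i=1}^q\pi(P_i,k_i),\tag{1}$$
$$0\le\pi(0,k).\tag{2}$$
There is one inequality (2) for each $k\in\mathcal K$. There is one inequality (1) for each tile $t$, each $0\le q\le w$, and each choice of $P,P_i\in\mathcal P$ and $k,k_i\in\mathcal K$ with
$$P=\partial t+P_1+\dots+P_q,\qquad k=k_0+k_1+\dots+k_q.\tag{3}$$
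The system is linear in $(y,\pi)$.

**Proposition 3.** *Under condition (C), $F(G,\mathcal D)$ is the set of vectors $y\ge0$ for which (1)–(2) has a solution $\pi$.*

**Proof.** Suppose that $\pi$ is a solution, and let $S$ be a shore. Choose an extreme point $\theta$ of $\Theta$ attaining $\rho_b(S)$, with scenario $d$. Root the tree given by (C) at any site. For a site $x$, let $Y_x$ consist of $x$ and its descendants, and let $S_x$ be the set of nodes of $S$ hosted in $Y_x$. Apply (1) with $t=t_x^S$ and $k_0=\sum_{j\in N(t)}\theta_jA_j$. Since $\rho_{k_0}(N(t))\ge d(N(t))$, induction from the leaves gives
$$\pi\Big(\partial_SY_x,\ \sum_{j\in S_x}\theta_jA_j\Big)\le\sum_{x'\in Y_x}y(t^S_{x'})-d(S_x).$$
At the root, the first argument is $0$ and the right-hand side is $y(\omega^-(S))-\rho_b(S)$. By (2) and Proposition 1, $y\in F(G,\mathcal D)$.

Conversely, let $y\in F(G,\mathcal D)$ and suppose that no solution exists. The coefficients of $\pi$ are integers. Farkas' lemma therefore gives a finite multiset of inequalities (1)–(2) in which every variable occurs equally often on the left and on the right, and whose constants $y(t)-\rho_{k_0}(N(t))$ have a negative sum.

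Match the left occurrences of each variable with its right occurrences. This defines a digraph on the multiset, in which inequalities (1) have outdegree one and inequalities (2) have outdegree zero. Each weak component thus contains at most one inequality (2).

Choose a component whose constants have a negative sum, and add up its identities (3). All the terms $P,P_i,k,k_i$ with $i\ge1$ cancel, except for the pair $(0,k)$ matched to the inequality (2), if there is one. Hence the tiles of the component satisfy $\sum\partial t=0$ and $\sum k_0\le b$. This contradicts Proposition 2. $\square$

## 3. Polynomial solvability of robust min-cost capacity expansion

Given existing capacities $c\ge0$ and unit costs $\gamma\ge0$, the expansion problem is
$$\min\Big\{\sum_{u\in U}\gamma_u(y_u-c_u):\ y\ge c,\ y\in F(G,\mathcal D)\Big\}.$$
Its cardinality case is R-SSCEP-KCU. By Proposition 3, it remains to find a layout with bounded degrees, bounded carried sets and a small catalogue. We refer to [13] for basic facts on embeddings.

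Suppose that some bridges of $L$ are designated, and call the components left by their removal *sheets*. A site is *regular* if, within its sheet, it has at most three links and each of them carries at most one node. The layout is *$w$-tame* if:

- all degrees and all carried sets have size at most $w$;
- every sheet with more than one site is cellularly embedded in a surface of Euler genus at most $w$, and has at most $w$ *marked* faces;
- every irregular site lies on a marked face, or is adjacent in its sheet to a site that does.

**Proposition 4.** *For fixed $w$, a catalogue for a given $w$-tame layout can be constructed in polynomial time.*

**Proof.** We first list some basic vectors. We then build a spanning tree for each shore, and show that each of its cuts is described by boundedly many basic vectors.

*Basic vectors.* For each sheet $B$ with more than one site, fix a spanning tree $\Lambda$ of its dual graph $B^*$. We identify links with their duals.

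Let $e,e'$ be consecutive links of a path in $\Lambda$, meeting at the face $f$. Removing them from the boundary walk of $f$ leaves two subwalks, each joining an end of $e$ to an end of $e'$. A choice of one end of every link of the path is *coherent* if consecutive chosen ends are always joined by such a subwalk. Each path has two coherent choices.

A coherent choice defines a vector. For $e$ on the path and $j\in\beta(e)$, its entry at $(e,j)$ is $+1$ if the head of $e$ is chosen and $-1$ otherwise. All other entries are zero. These vectors, together with the unit vectors and their negatives, are the *basic* vectors. For fixed $w$, there are $O(|L|^2)$ of them.

*A dual forest for a shore.* Fix a shore $S$. Call a link *full* if $\beta(e)\subseteq S$, and *dead* if $\beta(e)\cap S=\emptyset$. The *gate* of $B$ is its site nearest in $L$ to the host of $s$. Mark one additional face at the gate, and call the gate and the irregular sites *special*. Since degrees are at most $w$, every face at a special site is within distance $2w$ of a marked face in $B^*$.

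Grow a spanning forest $\Phi$ of $B^*$, rooted at the marked faces, in three phases:

1. Perform breadth-first search to depth $2w$.
2. Attach new faces through dead links for as long as possible.
3. Attach all remaining faces through links of $\Lambda$.

We claim that every link used in phase 3 is full. It suffices to show that if a link $e_0$ of $B$ is not full, then both its faces are reached by the end of phase 2.

As $G-S$ is connected, (L1) and (L2) imply that $\bigcup_{j\notin S}L_j$ is connected. This subgraph contains $e_0$ and the host of $s$, and none of its links is full. Follow a path in it from an end $x_0$ of $e_0$ to the host of $s$. The path stays in $B$ until it reaches the gate. Let $x_0,e_1,x_1,\dots,e_p,x_p$ be its part up to the first special site.

Both faces of $e_p$ are reached in phase 1, which settles the case $p=0$. If $p>0$, the sites $x_0,\dots,x_{p-1}$ are regular. The links $e_0,\dots,e_p$ then carry one node each, and are therefore dead. Moreover, $e_i$ and $e_{i+1}$ share a face, because they meet at a site with at most three links in $B$. Going backwards from $e_p$, we see that both faces of every $e_i$ are reached by the end of phase 2. This proves the claim.

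Consequently, every path of $\Phi$ starting at a root consists of at most $2w$ arbitrary links, then a path of dead links, then a path of full links of $\Lambda$.

*The spanning tree.* A nonempty cut of $B$ has even degree at every vertex of $B^*$, so it is not contained in $\Phi$. Hence $B-\Phi$ has a spanning tree $R_B$. If $B$ is embedded with Euler genus $g$ and $\Phi$ has $q\le w+1$ roots, Euler's formula shows that exactly $g+q-1\le2w$ links of $B$ lie in neither $\Phi$ nor $R_B$. Let $R$ be the union of the trees $R_B$ and the designated bridges.

*Its cuts.* Let $Y$ be a component of $R-e$, and let $C$ be the set of links with exactly one end in $Y$. If $e$ is a designated bridge, then $C=\{e\}$, and $\partial_SY$ is a sum of at most $w$ basic vectors.

Otherwise $C$ is a cut of one sheet $B$, and $|C\setminus\Phi|\le2w+1$. Call a face a *terminal* if it is incident with $C\setminus\Phi$. There are at most $4w+2$ terminals, and by parity every leaf of the dual forest $C\cap\Phi$ is one of them. Cutting this forest at the terminals and at its vertices of degree at least three gives at most $8w+4$ paths.

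Each inner face of such a path meets $C$ in exactly two links. The ends lying in $Y$ are therefore coherent along every subpath contained in $\Lambda$. Each of the paths is also the union of at most two subpaths of root paths. It thus splits into at most $4w$ single links, two dead paths and two full paths of $\Lambda$.

A dead path contributes nothing to $\partial_SY$. A full path of $\Lambda$ contributes one basic vector, and a single link contributes at most $w$. Hence $\partial_SY$ is a sum of at most $h=O(w^3)$ basic vectors. The set of all sums of at most $h$ basic vectors is the required catalogue. $\square$

This answers the question raised in the introduction.

**Corollary 1.** *On planar networks, R-FSSCNP-KCU and R-SSCEP-KCU are solvable in polynomial time for arbitrary sinks, nominal demands, deviations and budget. The set $F(G,\mathcal D)$ is the projection of a linear system with $O(n^3(\bar\theta+1))$ additional variables and $O(n^4(\bar\theta+1)^3)$ inequalities besides $y\ge0$.*

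**Proof.** Take a plane embedding of the underlying graph. Subdivide each edge $ij$ by a site carrying $\{i,j\}$. Replace each node $j$ by a path with one site per incident edge, in rotation order. These sites and all their links carry $\{j\}$. The result is a plane layout with $O(n)$ sites, all regular. Propositions 3 and 4 give polynomial solvability.

For the size bounds, host $s$ on its own path. The links at the gate are then dead, so phase 1 can be omitted. Here $g=0$ and $q=1$, so the cut of a link $e\in R$ consists of $e$ and the path of $\Phi$ between its two faces. Its vector is determined by $e$, whether $e$ is full, the end of $e$ in $Y$, and the phase 3 portions of the root paths of its two faces. This leaves $O(n^3)$ possibilities.

Root $R$ at a leaf, so that each site has at most two children. The inequality (1) used at a site in the proof of Proposition 3 is determined by the tile, the roles of its links in $R$, the phase 3 portions for its at most three faces, and at most three elements of $\mathcal K$. Only these $O(n^4|\mathcal K|^3)$ inequalities (1) need be kept. $\square$

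The same layout is tame on any fixed surface. To go further we use a theorem of Dvořák and Thomas [7, Theorem 12 and the remark following it], specialized to apex graphs.

*For every apex graph $H$ there is a constant $\kappa$ such that every $H$-minor-free graph is obtained by clique-sums from pieces of the following form. After deletion of a set $Z$ of at most $\kappa$ vertices, a piece is a union $G_0\cup G_1\cup\dots\cup G_m$ with $m\le\kappa$, where:*

- *$G_0$ is embedded in a surface of Euler genus at most $\kappa$, and each of its triangles bounds a face that is an open disk.*
- *The graphs $G_1,\dots,G_m$, called vortices, are pairwise disjoint and are associated with pairwise disjoint closed disks of the surface.*
- *Each vortex meets $G_0$ in vertices $v_1,\dots,v_q$. These lie in this order on the boundary of its disk, which meets $G_0$ nowhere else. The vortex has a path decomposition $V_1,\dots,V_q$ with $v_i\in V_i$ and $|V_i|\le\kappa$.*
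- *Every neighbour of a vertex of $Z$ lies in $Z$ or in a vortex.*

*Such a decomposition can be found in polynomial time.*

**Proposition 5.** *For every apex graph $H$ there is a constant $w$ such that a $w$-tame layout of any connected $H$-minor-free graph can be constructed in polynomial time.*

**Proof.** We lay out each piece so that each of its cliques is carried by one site, and then join the pieces.

*Covering the cliques.* For a vertex $a$ of a vortex, let $I(a)$ be the interval of indices $i$ with $a\in V_i$, and let $\ell(a)=\max I(a)$. Define
$$W(v_i)=Z\cup\bigcup_{a\in V_i}V_{\ell(a)},$$
and put $W(v)=\{v\}$ for the other vertices of $G_0$. These sets have at most $\kappa+\kappa^2$ elements, and $V_i\subseteq W(v_i)$. For a vortex vertex $a'$, the indices $i$ with $a'\in W(v_i)$ still form an interval, since they form the union of $I(a')$ with intervals that meet it.

We claim that each clique $Q\not\subseteq Z$ of the piece lies in $\bigcup_{v\in Q'}W(v)$ for some clique $Q'$ of $G_0$. Keep the vertices of $Q$ that lie neither in $Z$ nor in a vortex. In each vortex, scan the vertices of $Q$ by increasing $\ell$, and keep $a$ unless $a\in V_{\ell(a')}$ for some $a'$ already kept.

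Kept vertices of one vortex have disjoint intervals, so no vortex edge joins them. If at least two vertices are kept, they therefore form a clique $Q'$ of $G_0$. Their sets $W(v)$ cover $Q\setminus Z$. They also cover $Q\cap Z$, because if this set is nonempty then all kept vertices lie in vortices. If only one vertex $a$ is kept, then either $Q=\{a\}\subseteq V(G_0)$ or $Q\subseteq W(v_{\ell(a)})$. The claim follows.

If $G_0$ contains $K_4$, its four triangular faces fill the surface, so $G_0=K_4$. In this case, and when $G_0$ is empty, the piece has bounded size and one site carries all of it. We may thus assume that $Q'$ is always a vertex, an edge or a triangle.

*Laying out a piece.* Create the following sites and links:

- for each vertex $v$ of $G_0$, a site carrying $W(v)$;
- for each edge or triangle $Q'$ of $G_0$, a site carrying $\bigcup_{v\in Q'}W(v)$, joined to each $v\in Q'$ by a link carrying $W(v)$;
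- for each vortex, links $v_iv_{i+1}$ carrying $W(v_i)\cap W(v_{i+1})$;
- a hub carrying $Z$, joined to the site $v_1$ of each vortex by a link carrying $Z$.

Condition (L1) holds for the piece, and each of its cliques is carried by a site.

Set aside the hub and the sites of the at most $\kappa$ triangles whose face contains a vortex disk. They have at most $4\kappa$ links in total, which we call *extra*. Everything else can be drawn in the surface, with the links $v_iv_{i+1}$ following the boundary of their disk.

Replace each site $v\in V(G_0)$ by a path carrying $W(v)$, with one site per drawn link, in rotation order. A site with no drawn link is left as it is. For $v=v_i$, start the order at the corner containing the vortex disk. All the paths of one vortex then lie along one facial walk.

Pass to the cellular embedding of each component given by its rotations and signatures. Then insert the extra links, attaching them to arbitrary sites of the appropriate paths. Each insertion raises the total Euler genus by at most two, and every face that changes becomes incident with an extra link. Mark the unchanged vortex faces and the faces incident with extra links. At most $9\kappa$ faces are marked.

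The ends of the extra links and all sites on the paths of the $v_i$ lie on marked faces. Every other irregular site is an edge or triangle site adjacent to one of these paths. The components obtained thus satisfy the conditions on sheets, with constants depending only on $\kappa$.

*Joining the pieces.* For a clique-sum on a clique $Q$, join a site carrying $Q$ on each side by a designated bridge carrying $Q$. This preserves (L1). Every clique of the sum is a clique of one summand, so it is still carried by a site. In particular, (L2) holds at the end.

If several designated bridges meet one site, attach to it a new path whose sites and links carry its set, and move each bridge to a different site of this path. The new sites are one-site sheets, and all degrees are now bounded. Since $G$ is connected, one component contains all the subgraphs $L_j$, and we take it as $L$. $\square$

Propositions 3, 4 and 5 give the general result.

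**Corollary 2.** *Fix an apex graph $H$ and the number $r$ of budgets. For single-source networks with no $H$ minor, a linear system projecting onto $F(G,\mathcal D)$ can be constructed in time polynomial in the input size and $\alpha$. Feasibility testing and min-cost capacity expansion are solvable in time polynomial in the same quantities. In particular, R-SSCEP-KCU is solvable in polynomial time on these networks.*

This covers networks of bounded Euler genus $g$, which exclude the apex graph $K_{3,2g+3}$. It also covers planar networks with a fixed number $p$ of sources of limited supply, because a super-source with $p$ arcs of prescribed capacity raises the Euler genus by at most $2p$.

When there is no existing capacity, large coefficients can be rounded.

**Corollary 3.** *For fixed $H$ and $r$ as above, and $c=0$, the expansion problem has a fully polynomial approximation scheme for arbitrary nonnegative rational $A$.*

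**Proof.** Remove the rows with $b_i=0$, together with the deviations that they force to vanish, and scale the other rows so that $b=\mathbf 1$. Rescale each $\theta_j$ and $\delta_j$, without changing $\mathcal D$, so that all entries of $A$ are at most $1$. Round these entries down to multiples of $1/\lceil n/\varepsilon\rceil$, obtaining $\Theta'$ and $\mathcal D'$. Then $\Theta\subseteq\Theta'\subseteq(1+\varepsilon)\Theta$, and hence
$$(1+\varepsilon)F(G,\mathcal D)\subseteq F(G,\mathcal D')\subseteq F(G,\mathcal D).$$
Apply Corollary 2 to $\mathcal D'$ with $\alpha=\lceil n/\varepsilon\rceil$. $\square$

## 4. NP-hard planar cases

Corollary 2 yields a polynomial algorithm when the coefficients are small, the number of budgets is fixed, and there is one commodity. None of these assumptions can be dropped unless P = NP. Case (a) below is in the spirit of the hardness results of [1].

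**Proposition 6.** *On acyclic planar networks of treewidth two, deciding that given capacities are not robust feasible is NP-hard in each of the following cases:*

*(a) one source, and one budget with binary-encoded coefficients;*

*(b) one source, and an unbounded number of disjoint budgets $\theta_i+\theta_j\le1$;*

*(c) an unbounded number of source–sink commodities, with equal deviations and one cardinality budget.*

*In cases (b) and (c) the hardness is strong. The same holds for min-cost capacity expansion.*

**Proof.** All nominal demands are zero. An arc is *wide* if its capacity is a given upper bound on the total demand, so that no wide arc enters a violated set. Each network below is a graph $K_{2,m}$, possibly with pendant nodes and with an edge between its two hubs.

(a) Let $a_1,\dots,a_m,b$ be positive integers forming an instance of SUBSET SUM [10]. Take an arc $(s,h)$ of capacity $b-1$. For each $j$, take an arc $(s,j)$ of capacity $a_j$ and a wide arc $(h,j)$ of capacity $2b$. Set $\delta_j=2a_j$ and $\delta_h=0$, with the budget $\sum_ja_j\theta_j\le b$.

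A violated set must have the form $\{h\}\cup J$. Such a set is violated if and only if
$$2\min\{b,a(J)\}>b-1+a(J),$$
that is, if and only if $a(J)=b$.

(b) Take an instance of INDEPENDENT SET [10], given by a graph $(V,E)$ without isolated vertices and an integer $k\ge1$. Use an arc $(s,h)$ of capacity $k-1$. For $v\in V$, use an arc $(s,v)$ of capacity $\deg(v)-1$ and a wide arc $(h,v)$. For each edge $e$ at $v$, add a wide arc from $v$ to a new sink $v_e$ of deviation $1$. Wide arcs have capacity $|E|$, and all other deviations are zero. Each edge $e=uv$ gives the budget $\theta_{u_e}+\theta_{v_e}\le1$.

It suffices to consider sets formed by $h$, a subset $J\subseteq V$, and all the sinks attached to $J$. Let $e(J)$ be the number of edges inside $J$. The worst-case demand of such a set is $\sum_{v\in J}\deg(v)-e(J)$, so the set is violated if and only if $|J|-e(J)\ge k$. Deleting one end of each edge inside $J$ shows that such a set $J$ exists exactly when there is an independent set of size $k$.

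(c) Take an instance of BALANCED COMPLETE BIPARTITE SUBGRAPH [10], given by a bipartite graph $(V\cup V',E)$ and an integer $1\le k\le|V|$. Add two nodes $h,h'$. For $v\in V$ and $v'\in V'$, the arcs $(v,h)$ and $(h',v')$ have capacity $3k^2-1$. The arcs $(v,h')$ and $(h,v')$ are wide, of capacity $6k^3$. Each edge $vv'$ is a commodity from $v$ to $v'$ with deviation $6k$, and $\bar\theta=k^2$.

Each commodity has two paths. Routing it amounts to splitting its demand between its two ends, and each vertex can accept a total of $3k^2-1$. By Gale's theorem, some scenario is infeasible if and only if some $J\subseteq V\cup V'$ satisfies
$$6k\min\{k^2,e(J)\}>(3k^2-1)|J|.\tag{4}$$
A copy of $K_{k,k}$ satisfies (4). If $|J|\le2k-1$, then (4) fails because $e(J)\le|J|^2/4$. If $|J|\ge2k+1$, it fails because the right-hand side is at least $6k^3$. If $|J|=2k$, it forces $e(J)=k^2$, so that $J$ induces $K_{k,k}$.

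Finally, as observed in [12], the expansion problem with unit costs has optimum zero exactly when the existing capacities are robust feasible. $\square$

## 5. Conclusion

For one source and a cardinality budget, planarity of the network suffices to make robust capacity expansion a linear program of polynomial size, wherever the sinks lie and whatever their deviations are. The same holds for networks excluding a fixed apex minor, and for a fixed number of budgets with polynomially bounded coefficients.

We have not determined the complexity on minor-closed classes that contain all apex graphs. A natural example is a planar network with an unbounded number of sources of limited supply. Our formulations are also large, and it would be useful to know how far the planar one can be reduced.
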